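# Minimal Feedback for Local Stability of Distributed Trace Ratio Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the distributed trace ratio optimization (DTRO) algorithm of Musluoglu and Bertrand, the updating node feeds back a $Q\times Q$ matrix to every branch of the network, where $Q$ is the number of filters. In fully-connected networks, a few signs can replace these matrices. The case of other topologies was left open. We determine how much feedback they need, assuming exact statistics, a cyclic updating order and one fixed spanning tree per updating node. The order and the trees define an integer $r$, which is zero only for the complete graph. We first show that $r$ matrices per round reproduce the local solutions of every nondegenerate DTRO run. We then show that, if the nodes have enough sensors, keeping the optimal filter locally stable takes $\frac12 rQ^2\log_2\kappa+\mathcal O(\log\log\kappa)$ bits per round, in the worst case over nondegenerate problems with relative eigengap at least $1/\kappa$. The lower bound holds for every code, provided that the updating node keeps its local solution and the other nodes multiply their filters by matrices decoded from the feedback. In particular, on every non-complete graph with at least $2Q$ sensors per node, sign-only feedback is unstable for an open set of problems. We also give a three-node example in which it misses the optimum from almost every initialization.**

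***Index Terms*—Trace Ratio Optimization, Distributed Optimization, Data-Rate Theorem, Quantization, Wireless Sensor Networks**

## I. Introduction

Given positive definite covariance matrices $R_{\mathbf{yy}},R_{\mathbf{vv}}\in\mathbb R^{M\times M}$, trace ratio optimization (TRO) looks for $Q$ orthonormal spatial filters that best separate the two underlying signals:

$$\underset{X\in\mathbb R^{M\times Q}}{\text{maximize}}\ \ \varrho(X)\triangleq\frac{\operatorname{tr}(X^TR_{\mathbf{yy}}X)}{\operatorname{tr}(X^TR_{\mathbf{vv}}X)}\qquad\text{subject to }X^TX=I_Q.\tag{1}$$

The problem arises in discriminant analysis and denoising, and can be solved by a sequence of eigenvalue decompositions [2], [3].

Musluoglu and Bertrand [1] proposed the DTRO algorithm for solving (1) in a wireless sensor network. Each iteration makes two passes through the network. First, compressed signals are summed along a tree towards an updating node, which solves a small eigenvalue problem. This node then returns a $Q\times Q$ matrix to each branch of the tree, and all nodes in the branch multiply their filters by it. We call the second pass the *feedback*.

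In fully-connected networks, very little feedback is needed. If only the signs of the diagonal entries are sent, or nothing at all, each updating node still computes the same filter up to signs [1, Thm. 3 and Cor. 1]. For the topology-independent algorithm (TI-DTRO), the authors report that the sign-only rule generally converges in simulations, but they leave its analysis open because the objective is no longer monotonic [1, Sec. IV-B]. Later algorithms for general topologies send one matrix to every branch. This is the case for the distributed adaptive signal fusion (DASF) framework [4], [5], for its version with inexact local solvers [6], and for TI-DANSE$^+$ [7]. We know of no lower bound on this feedback.

In this paper, we show that the required feedback is governed by an integer $r$, which counts the branches that get merged when the network passes from one tree to the next. Sending $r$ matrices per round reproduces the local solutions of nondegenerate TI-DTRO runs, and the fully-connected case is $r=0$. In the feedback model of Section II, and with enough sensors per node, the worst-case number of bits per round needed for local stability is

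$$\tfrac12\,rQ^2\log_2\kappa+\mathcal O(\log\log\kappa),\tag{2}$$

where $\kappa$ bounds the inverse relative eigengap. A single missing link gives $r>0$, so that no fixed number of bits suffices for all problems.

Several of our tools are known. The volume argument that turns unstable eigenvalues into a bit rate comes from the data-rate theorems of control theory [8], [9]. Quantizers with a shrinking range appear in [10], and in distributed optimization in [11]. The description of an iteration as a product of orthogonal projections is standard for subspace correction methods [12]. Our contributions are the number $r$, a scheme that attains it, and a construction that creates $rQ^2$ unstable modes of size $\sqrt\kappa$ on any graph.

Section II reviews DTRO and defines the feedback model. Section III presents the reduced feedback scheme, and Section IV the matching lower bound. Section V gives examples. The longer proofs are in the appendices, and none of them uses the global convergence statements of [1].

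We write $X_k^i$ for the block of $X$ at node $k$ and iteration $i$. Node indices are taken modulo the number of nodes $K$. Vectors carry the Euclidean norm and matrices the Frobenius norm, unless stated otherwise. The letter $C$ denotes positive constants that depend only on $K$ and $Q$ and may change from line to line.

## II. The DTRO Algorithm and Its Feedback

### A. Problem Definition

The network is a connected graph $\mathcal G$ with $K\ge2$ nodes. Node $k$ has $M_k$ sensors and holds the block $X_k\in\mathbb R^{M_k\times Q}$ of $X$. As in the analyses of [1], [5], the statistics are assumed to be exact.

Let $\rho^*$ be the optimal value of (1), and let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $W\triangleq R_{\mathbf{yy}}-\rho^*R_{\mathbf{vv}}$. A matrix $X^*$ of orthonormal eigenvectors for $\lambda_1,\dots,\lambda_Q$ solves (1) [3]. We fix its column signs arbitrarily.

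**Definition 1.** *For $\kappa\ge2$, the class $\mathcal P(\kappa)$ consists of the pairs $(R_{\mathbf{yy}},R_{\mathbf{vv}})$ for which $\lambda_1,\dots,\lambda_{Q+1}$ are distinct and*

$$\frac{\lambda_1-\lambda_M}{\lambda_Q-\lambda_{Q+1}}\le\kappa,\qquad X_k^{*T}X_k^*\succeq\frac1{2K}I_Q\quad\text{for all }k.\tag{3}$$

The second condition says that every node contributes to the optimal filter. The instabilities found below are therefore not caused by rank-deficient blocks.

### B. The TI-DTRO Algorithm

The updating node at iteration $i$ is $q=(i\bmod K)+1$, and $K$ successive iterations form a *round*. Other cyclic orders are obtained by relabeling the nodes.

For each $q$, we fix a spanning tree $\mathcal T_q$ of $\mathcal G$ that contains all links at $q$, as recommended in [1]. The components of $\mathcal T_q-q$ are the *branches* of $q$. Together with $\{q\}$, they form a partition $\pi_q$ of the nodes.

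Node $q$ optimizes over the *local subspace* $\mathcal L_q(X)$. It consists of the vectors $\mathbf x\in\mathbb R^M$ in which $\mathbf x_q$ is arbitrary and $\mathbf x_k=X_k\mathbf c_k$ for $k\ne q$, where $\mathbf c_k\in\mathbb R^Q$ is constant on each branch. This is the range of the matrix in [1, eq. (46)].

The *local solution* $Y^i$ contains the $Q$ leading orthonormal Ritz vectors of $R_{\mathbf{yy}}-\rho^iR_{\mathbf{vv}}$ on $\mathcal L_q(X^i)$, that is, the leading eigenvectors of its compression to this subspace. Their signs are chosen to minimize $\|Y_q^i-X_q^i\|$. By construction,

$$Y_k^i=X_k^iG_k^i\qquad(k\neq q),\tag{4}$$

with one matrix $G_k^i\in\mathbb R^{Q\times Q}$ per branch. TI-DTRO sends these matrices to the branches and sets $X^{i+1}=Y^i$. The scalar parameter is $\rho^0=\varrho(X^0)$, and then $\rho^{i+1}=\varrho(Y^i)$.

### C. Feedback Schemes

**Definition 2.** *A feedback scheme produces, at each iteration, a message $m^i$ from a finite alphabet, and sets*

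$$X_q^{i+1}=Y_q^i,\qquad X_k^{i+1}=X_k^iD_k^i\quad(k\ne q),\tag{5}$$

*where $D_k^i\in\mathbb R^{Q\times Q}$ is a function of $k$ and $m^0,\dots,m^i$. If $n_t$ message sequences are possible in the first $t$ rounds, the rate of the scheme is $\limsup_t t^{-1}\log_2n_t$.*

This definition favors the scheme. The encoder may know the whole state, the code may be designed for the given covariance matrices, and all nodes hear all messages. A message is counted once, regardless of how far it travels. As in [1, Sec. III-E], the scalar $\rho^{i+1}=\varrho(Y^i)$ is passed to the next updating node, and we do not charge for it.

The *sign-only rule* [1, eq. (35)] takes $D_k^i$ to be the diagonal matrix of signs of the diagonal of $G_k^i$. The *no-feedback rule* [1, eq. (36)] takes $D_k^i=I_Q$.

**Definition 3.** *A rate $b$ is sufficient for a pair if, for every neighborhood $\mathcal U$ of $X^*$, there is a scheme of rate at most $b$ whose iterates stay in $\mathcal U$ and converge to $X^*$ for all $X^0$ close enough to $X^*$. We denote by $b(\kappa)$ the infimum of the rates that are sufficient for every pair in $\mathcal P(\kappa)$.*

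### D. Linearization at the Optimum

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_Q)$ and $\Pi=I_M-X^*X^{*T}$. On $\mathbb R^{M\times Q}$, define

$$\langle E,E'\rangle_W\triangleq\frac{\operatorname{tr}(\Lambda E^T\Pi E')-\operatorname{tr}(E^T\Pi W\Pi E')}{\lambda_1-\lambda_M}.\tag{6}$$

For a pair in $\mathcal P(\kappa)$, the associated seminorm satisfies

$$\kappa^{-1/2}\|\Pi E\|\le\|E\|_W\le\|\Pi E\|.\tag{7}$$

Let $\mathcal V_q$ be the space of matrices with columns in $\mathcal L_q(X^*)$. It contains $X^*\Gamma$ for every $\Gamma\in\mathbb R^{Q\times Q}$, so $\Pi\mathcal V_q\subseteq\mathcal V_q$. We define $S_qE$ as the element of $\Pi E+\Pi\mathcal V_q$ with the smallest seminorm. The map $S_q$ is linear and vanishes on $\mathcal V_q$. Moreover, $S_qE-E\in\mathcal V_q$, and $S_qE$ is $W$-orthogonal to $\mathcal V_q$.

**Lemma 1.** *Near a pair in $\mathcal P(\kappa)$ and near $(X^*,\rho^*)$, the local solution $Y$ is an analytic function of $X$, $\rho$ and the pair. For a fixed pair and $X=X^*+E$,*

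$$\begin{aligned}Y&=X^*+S_qE+\mathcal O(\|E\|^2+|\rho-\rho^*|),\\ \varrho(Y)&=\rho^*+\mathcal O(\|E\|^2+|\rho-\rho^*|^2),\end{aligned}\tag{8}$$

*with constants that depend on the pair.*

*Proof.* See Appendix A. □

The spaces $\mathcal V_q$ together span $\mathbb R^{M\times Q}$, so $S_K\cdots S_1$ is a strict contraction in $\|\cdot\|_W$. With full feedback, TI-DTRO is therefore locally convergent for every pair in $\mathcal P(\kappa)$.

## III. DTRO with Reduced Feedback

### A. Algorithm Description

Multiplying all filters in a branch of node $q+1$ by the same invertible matrix does not change the local subspace of that node. Node $q$ can leave such common factors unsent.

Let $\pi_q\vee\pi_{q+1}$ be the finest partition that is coarser than both $\pi_q$ and $\pi_{q+1}$. We call its parts *classes*. Writing $|\pi|$ for the number of parts of $\pi$, we define

$$r_q\triangleq|\pi_q|-|\pi_q\vee\pi_{q+1}|,\qquad r\triangleq\sum_{q=1}^Kr_q.\tag{9}$$

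When node $q$ updates, the *reference node* of a class is its first member in the list $q,q-1,q-2,\dots$. Let $\ell(k)$ be the reference node of the class of $k$. With the convention $G_q^i=I_Q$, we use (5) with the real-valued matrices

$$D_k^i=G_k^i\big(G_{\ell(k)}^i\big)^{-1}.\tag{10}$$

They are constant on each branch of $q$, and equal $I_Q$ on every branch that contains a reference node. Exactly $r_q$ branches remain.

---
**Algorithm 1:** DTRO with Reduced Feedback

$X^0$ given, $\rho^0\leftarrow\varrho(X^0)$, $i\leftarrow0$

**repeat**

1. Set $q\leftarrow(i\bmod K)+1$.
2. Node $q$ gathers the fused signals along $\mathcal T_q$ and computes $Y_q^i$, the $G_k^i$ and $\rho^{i+1}$ as in TI-DTRO.
3. Node $q$ sends the matrices (10) to the $r_q$ branches without a reference node, and passes $\rho^{i+1}$ to node $q+1$.
4. The nodes apply (5), with $D_k^i=I_Q$ if nothing was received. Set $i\leftarrow i+1$.

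---

**Theorem 1.** *Consider a run of TI-DTRO in which all blocks $X_k^i$ have rank $Q$ and the $Q+1$ largest Ritz values are distinct at every iteration. Started from the same $X^0$, Algorithm 1 produces the same values $\rho^i$, and the same local solutions $Y^i$ up to column signs. It sends $r$ matrices per round.*

*Proof.* The claim holds for $i=0$. Suppose that it holds at iteration $i$. The blocks $Y_k^i$ have rank $Q$, so the matrices $G_k^i$ in Algorithm 1 are invertible by (4). By (5) and (10), we have $X_k^{i+1}=Y_k^i(G_{\ell(k)}^i)^{-1}$ for all $k$, including $k=q$.

Each branch of $q+1$ lies in a single class, so the right factor is constant on it. Hence $\mathcal L_{q+1}(X^{i+1})=\mathcal L_{q+1}(Y^i)$. Neither this subspace nor $\rho^{i+1}=\varrho(Y^i)$ depends on column signs. Both algorithms therefore solve the same problem at iteration $i+1$. □

On the complete graph, all classes are singletons and Algorithm 1 is the no-feedback rule of [1].

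### B. Quantization

We now turn Algorithm 1 into a scheme with a finite rate. It uses a constant $\theta\in(0,1]$ and an integer $L=\lceil C\kappa^2\rceil\ge128$, both fixed in Appendix B. Time is divided into epochs of $16L^2$ iterations. Each epoch has a scale $\sigma$, which is halved from one epoch to the next, and we set $\zeta=\sigma/L^5$.

If $r_q=0$, nothing is sent. Otherwise, let $\nu$ be the largest absolute entry of the $r_q$ matrices $D_k^i-I_Q$. Node $q$ sends the smallest $j\in\{0,\dots,\lceil7\log_2L\rceil\}$ with $\nu\le2^j\zeta$. It then sends the entries of these matrices, rounded to the nearest multiple of $2^j\zeta\theta/\sqrt\kappa$. If no such $j$ exists, it sends zeros.

**Theorem 2.** *The quantized version of Algorithm 1 has rate at most*

$$r\big(\tfrac12Q^2\log_2\kappa+\log_2\log_2\kappa+C\big).\tag{11}$$

*For every pair in $\mathcal P(\kappa)$ and every neighborhood $\mathcal U$ of $X^*$, if the initial scale is small enough, its iterates stay in $\mathcal U$ and converge to $X^*$ for all $X^0$ close enough to $X^*$.*

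*Proof.* See Appendix B. □

The choice of reference nodes played no role in Theorem 1, but it matters here. It ensures that an unsent factor influences the size of later messages for at most one round.

## IV. A Lower Bound on the Feedback Rate

We now show that neither the number $r$ nor the factor $\frac12$ in (11) can be reduced. The statement also covers nodes with few sensors.

**Theorem 3.** *Let $r_1',\dots,r_K'$ be integers with $0\le r_q'\le r_q$ and $r'\triangleq\sum_qr_q'\ge1$. Suppose that*

$$M_k\ge(1+r_k'+r_{k-1}')\,Q\qquad\text{for all }k.\tag{12}$$

*For every $\kappa\ge C$, there are a nonempty open set of pairs in $\mathcal P(\kappa)$, and a ball $\mathcal U$ that contains their solutions $X^*$ in its interior, with the following property. For each of these pairs and each feedback scheme of rate*

$$b<r'\big(\tfrac12Q^2\log_2\kappa-C\big),\tag{13}$$

*the set of $X^0$ whose iterates all lie in $\mathcal U$ has Lebesgue measure zero.*

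*Proof.* See Appendix C. □

The construction places a loop between each node $q$ and its successor. A small error at node $q+1$ leads node $q$ to rescale its branches by an amount about $\sqrt\kappa$ times larger, and to adapt its own filter to this rescaling. If the branches do not follow, node $q+1$ sees the mismatch and absorbs it into its own filter, which restarts the loop with a larger error. The mismatch is visible to node $q+1$ in exactly $r_qQ^2$ directions.

**Corollary 1.** *If $M_k\ge(1+r_k+r_{k-1})Q$ for all $k$, then for $\kappa\ge C$,*

$$r\big(\tfrac12Q^2\log_2\kappa-C\big)\le b(\kappa)\le r\big(\tfrac12Q^2\log_2\kappa+\log_2\log_2\kappa+C\big).\tag{14}$$

*Proof.* The upper bound is Theorem 2. For $r\ge1$, the lower bound is Theorem 3 with $r_q'=r_q$. □

Since $r_q$ is at most the degree of $q$, the hypothesis holds with $(2\Delta+1)Q$ sensors per node, where $\Delta$ is the maximum degree. The next result bounds $r$ in terms of the graph alone.

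**Proposition 1.** *Let $\mathcal G$ have edge set $\mathcal E$ and minimum degree $d$. For all trees $\mathcal T_q$ as in Section II-B and every updating order, $K-1-d\le r\le2|\mathcal E|$. Moreover, $r=0$ if and only if $\mathcal G$ is complete.*

*Proof.* The upper bound follows from $r_q\le|\pi_q|-1=\deg q$. Let $\mathcal Z_q\subseteq\mathbb R^K$ be the space of vectors that are constant on the parts of $\pi_q$. Then

$$r_q=\dim\mathcal Z_q-\dim(\mathcal Z_q\cap\mathcal Z_{q+1}).\tag{15}$$

Start from a node of degree $d$, whose space has dimension $d+1$, and add the other spaces in cyclic order. Adding $\mathcal Z_{q+1}$ raises the dimension by at most $\dim\mathcal Z_{q+1}-\dim(\mathcal Z_q\cap\mathcal Z_{q+1})$, and these nonnegative numbers sum to $r$ over a full cycle. The final space is $\mathbb R^K$, because $\mathcal Z_q$ contains the $q$-th unit vector. Hence $K\le d+1+r$.

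In particular, $r=0$ forces $d=K-1$. Conversely, on the complete graph all parts are singletons, so $r=0$. □

**Corollary 2.** *On the complete graph, $X^*$ is locally asymptotically stable under the sign-only and no-feedback rules, for every pair in $\mathcal P(\kappa)$. On every other connected graph with $M_k\ge2Q$ for all $k$, and for $\kappa\ge C$, it is unstable under both rules for a nonempty open set of pairs in $\mathcal P(\kappa)$.*

*Proof.* Near $X^*$, the $G_k^i$ are close to $I_Q$, so both rules use $D_k^i=I_Q$. The first claim is then Theorem 2 with $r=0$. For the second, Proposition 1 gives a node with $r_q\ge1$. Apply Theorem 3 with $r_q'=1$, all other $r_k'=0$, and $b=0$. □

**Remark 1.** *Theorem 3 does not exclude a trajectory that leaves $\mathcal U$ and later lands exactly in an exceptional null set. Arbitrarily small disturbances remove this possibility. Suppose that, between rounds, $X$ is perturbed by random matrices that have densities and are independent of each other and of the past. Then, from any $X^0$, the iterates (counted before and after each perturbation) almost surely lie outside $\mathcal U$ infinitely often. This is shown at the end of Appendix C.*

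## V. Examples and Discussions

### A. Influence of the Topology

Table I compares $r$ with the $2|\mathcal E|$ matrices that TI-DTRO sends per round.

**TABLE I:** Feedback matrices per round ($K\ge3$).

| Network | TI-DTRO | $r$ |
|---|---|---|
| Complete graph | $K(K-1)$ | $0$ |
| Complete graph without the link $\{1,2\}$, relayed by node 3 | $K(K-1)-2$ | $2$ |
| Path, in natural order | $2K-2$ | $K-1$ |
| Star, in any order | $2K-2$ | $2K-4$ |
| Odd ring with $K\ge5$, in natural order, shortest-path trees | $2K$ | $2K$ |

To verify the entries, note that the classes are the components of the union of $\mathcal T_q-q$ and $\mathcal T_{q+1}-(q+1)$. In the second row, this gives $r_K=r_1=1$ and $r_q=0$ otherwise. If $\mathcal G$ is a tree, the union contains every link other than $\{q,q+1\}$. Thus $r_q=\deg q-1$ if $q$ and $q+1$ are adjacent, and $r_q=\deg q$ otherwise. On the ring, the union again lacks only $\{q,q+1\}$. It is connected, so $r_q=2$ and no matrix is saved.

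### B. A Three-Node Example

The sign-only rule can also fail globally, without any disturbance. Consider the path $1-2-3$ with $Q=M_k=1$ and

$$R_{\mathbf{yy}}=\begin{bmatrix}29&4&-3\\4&13&13\\-3&13&20\end{bmatrix},\qquad R_{\mathbf{vv}}=I_3.\tag{16}$$

The eigenvalues of $R_{\mathbf{yy}}$ are $30$ and $16\pm\sqrt{193}$, and $X^*=[1,1,1]^T/\sqrt3$.

**Proposition 2.** *For (16) and almost every $X^0$, TI-DTRO reaches $\pm X^*$ in two iterations, whereas the distance from the sign-only iterates to $\{X^*,-X^*\}$ does not tend to zero.*

*Proof.* See Appendix D. □

### C. Scope of the Results

The lower bound is a worst-case statement, so it is compatible with the convergence observed on random instances in [1]. Feedback is usually much smaller than the signal traffic. The bound shows that it nevertheless cannot be dropped in general, and that its required precision grows as the eigengap closes.

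The pair constructed in Appendix C has $R_{\mathbf{vv}}=I_M$. In that case TI-DTRO is the DASF iteration for principal component analysis [4], so the lower bound applies to that algorithm as well.

The bound concerns updates of the form (5) with plain sum-and-forward fusion. It does not cover protocols that change the local problem, let the updating node alter its solution, let nodes choose $D_k^i$ from their own observations, or weight the relayed signals as in [13].

## VI. Conclusion and Future Work

For exact statistics, fixed trees and a cyclic order, we have shown that $r$ matrices per round reproduce the local solutions of nondegenerate TI-DTRO runs. With enough sensors per node, about $\frac12\log_2\kappa$ bits for each of their entries are necessary and sufficient for local stability, in the worst case and within the model (5). With at least $2Q$ sensors per node, the sign-only rule of [1] is locally stable on all classes $\mathcal P(\kappa)$ if and only if the network is fully-connected.

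We do not know whether the $\log\log\kappa$ term in (14) is needed. Other open questions are the exact rate for nodes with few sensors, for time-varying trees, and for protocols with weighted relays.

## Appendix A: Proof of Lemma 1

Let $B(X)$ be the basis matrix of $\mathcal L_q(X)$ from [1, eq. (46)]. It is affine in $X$ and, by (3), has full column rank near $X^*$. The columns of $X^*$ lie in $\mathcal L_q(X^*)$. At $(X^*,\rho^*)$, the leading Ritz values are therefore $\lambda_1,\dots,\lambda_Q$, and the others are at most $\lambda_{Q+1}$.

The leading values are simple, so $Y$ and the diagonal matrix $\widetilde\Lambda$ of these values are analytic in all arguments. The sign convention selects the solution through $X^*$, because the columns of $X_q^*$ are nonzero.

Let dots denote derivatives in the direction $E$. At $X^*$ we have $G_k=I_Q$, so (4) gives $\dot Y\in E+\mathcal V_q$. In the identity $B(X)^T(WY-Y\widetilde\Lambda)=0$, the second factor vanishes at $X^*$. Differentiating it gives

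$$B(X^*)^T\big(W\dot Y-\dot Y\Lambda-X^*\dot{\widetilde\Lambda}\big)=0.\tag{17}$$

Hence $N=X^{*T}\dot Y$ satisfies $\Lambda N-N\Lambda=\dot{\widetilde\Lambda}$. The left side has zero diagonal and the right side is diagonal, so both vanish and $N$ is diagonal. The constraint $Y^TY=I_Q$ gives $N+N^T=0$, so $N=0$.

It follows that $\dot Y\in\Pi E+\Pi\mathcal V_q$, and (17) says that $\dot Y$ is $W$-orthogonal to $\Pi\mathcal V_q$. Thus $\dot Y=S_qE$. The estimate for $\varrho(Y)$ holds because $Y$ is feasible for (1) and $X^*$ is a maximizer. □

## Appendix B: Proof of Theorem 2

We first study a perturbed linear recursion, and then show that the algorithm obeys it.

Given $E^i\in\mathbb R^{M\times Q}$ and the updating node $q$, put $F^i=S_qE^i$. Since $F^i-E^i\in\mathcal V_q$, we can write $F_k^i-E_k^i=X_k^*\Gamma_k^i$ for $k\ne q$. Set $\Gamma_q^i=0$ and $\gamma_i=\max_k\|\Gamma_k^i\|$. By (3) and (7), $\gamma_i\le C\sqrt\kappa\|E^i\|$. Consider

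$$E_k^{i+1}=F_k^i+X_k^*\big(\eta_k^i-\Gamma_{\ell(k)}^i\big)+Z_k^i,\tag{18}$$

where $\eta_k^i\in\mathbb R^{Q\times Q}$ is constant on the branches of $q$, $\eta_q^i=0$, and

$$h_i\triangleq\max_k\|\eta_k^i\|\le2Q\theta\kappa^{-1/2}\gamma_i+Q\zeta,\qquad\|Z^i\|\le\zeta.\tag{19}$$

**Lemma 2.** *There is a $\theta\in(0,1]$, depending only on $K$ and $Q$, such that the following holds for any first updating node. If (18) and (19) hold for $0\le i<n$, then*

$$\sum_{i=0}^n\|E^i\|^2\le C\kappa^2\Theta,\qquad\Theta\triangleq\|E^0\|^2+n\zeta\Big(\zeta+\max_{i<n}\|E^i\|\Big).\tag{20}$$

*Proof.* Let $s_0=\|E^0\|$ and $s_i=\|F^i-F^{i-1}\|_W$ for $i\ge1$. Quantities with negative indices are zero. The constants below do not depend on $\theta\le1$.

*Energy.* The matrix with blocks $X_k^*\Gamma_{\ell(k)}^i$ lies in $\mathcal V_{q+1}$. Hence $F^{i+1}=S_{q+1}(F^i+V)$, where $V_k=X_k^*\eta_k^i+Z_k^i$. The matrix with blocks $X_k^*\eta_k^i$ lies in $\mathcal V_q$, so it is $W$-orthogonal to $F^i$. Pythagoras' theorem gives

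$$\|F^{i+1}\|_W^2+\|F^i+V-F^{i+1}\|_W^2\le\|F^i\|_W^2+2\zeta\|E^i\|+\|V\|^2.$$

The second term on the left is at least $s_{i+1}^2/2-\|V\|^2$, and $\|V\|\le Ch_i+\zeta$. Summing over $i$, we obtain

$$\max_{i\le n}\|F^i\|_W^2+\sum_{i\le n}s_i^2\le C\Big(\Theta+\sum_{i<n}h_i^2\Big).\tag{21}$$

*Size of the messages.* Call $(q-k)\bmod K$ the age of node $k$. Let $i\ge1$, and let $k$ have positive age at iteration $i$. Equation (18) at iteration $i-1$ gives

$$X_k^*\Gamma_k^i=F_k^i-F_k^{i-1}+X_k^*\big(\Gamma_{k'}^{i-1}-\eta_k^{i-1}\big)-Z_k^{i-1},$$

where $k'$ is the reference node of $k$ at iteration $i-1$. Therefore

$$\|\Gamma_k^i\|\le\|\Gamma_{k'}^{i-1}\|+C(\sqrt\kappa\,s_i+h_{i-1}+\zeta).$$

A reference node has the smallest age in its class. The age of $k'$ at iteration $i-1$ is thus strictly smaller than that of $k$ at iteration $i$. After at most $K-1$ such steps we reach either age zero, where $\Gamma=0$, or iteration zero, where $\gamma_0\le C\sqrt\kappa s_0$. Hence

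$$\gamma_i\le C\sum_{j=i-K+1}^i(\sqrt\kappa\,s_j+h_{j-1})+C\zeta.\tag{22}$$

Insert (22) in (19), square, sum over $i<n$, and use (21). The result is $\sum h_i^2\le C\theta^2\sum h_i^2+C\Theta$. We fix $\theta$ so that the first coefficient is at most $1/2$. Then $\sum h_i^2$ and the left side of (21) are at most $C\Theta$, and (22) gives $\sum_{i<n}\gamma_i^2\le C\kappa\Theta$.

*Size of the errors.* Let $i\ge K-1$. Let $F^{[k]}$ be $F^i$ with all blocks but the $k$-th set to zero, and let $j(k)\in[i-K+1,i]$ be the iteration at which $k$ updates. Since $F^{[k]}\in\mathcal V_k$, it is $W$-orthogonal to $F^{j(k)}$. By (7),

$$\|F^i\|_W^2=\sum_k\langle F^i-F^{j(k)},F^{[k]}\rangle_W\le\sqrt{K\kappa}\,\|F^i\|_W\sum_{j=i-K+2}^is_j.$$

Using (21) for $i<K-1$ and (7) once more, we get $\sum_{i<n}\|F^i\|^2\le C\kappa^2\Theta$. Finally, (18) gives $\|E^{i+1}\|\le\|F^i\|+C(h_i+\gamma_i)+\zeta$, and (20) follows. □

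*Proof of Theorem 2.* Each rounded entry takes at most $2\sqrt\kappa/\theta+3$ values, and the index $j$ takes at most $C\log_2\kappa$ values. A round contains $rQ^2$ entries and at most $r$ indices. This proves (11).

Choose $L$ at least as large as the factor $C\kappa^2$ in (20), and put $E^i=X^i-X^*$. Suppose that, in an epoch of scale $\sigma$,

$$\|E^i\|\le\sqrt{2L}\,\sigma,\qquad|\rho^i-\rho^*|\le\sigma^{3/2}.\tag{23}$$

By Lemma 1 and (4), $G_k^i=I_Q+\Gamma_k^i+\mathcal O(\sigma^{3/2})$, with constants that may depend on the pair and on $\kappa$. The matrices (10) therefore equal $I_Q+\Gamma_k^i-\Gamma_{\ell(k)}^i+\mathcal O(\sigma^{3/2})$.

For small $\sigma$, this gives $\nu\le2\gamma_i+\zeta\le L^2\sigma=L^7\zeta$, provided that the constant in $L$ is large enough. A valid index $j$ thus exists, and each entry is rounded with an error of at most $\theta\kappa^{-1/2}\max(\nu,\zeta)$.

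Let $\eta_k^i$ be the rounding error. Expanding (5) gives (18) with $Z^i=\mathcal O(\sigma^{3/2})$, so (19) holds for small $\sigma$. Lemma 1 also gives $|\rho^{i+1}-\rho^*|=\mathcal O(\sigma^2)\le(\sigma/2)^{3/2}$.

Now number the iterations of an epoch from $0$ to $T=16L^2$, and suppose that $\|E^0\|\le\sigma$ and $|\rho^0-\rho^*|\le\sigma^{3/2}$. If (23) holds for $i<n\le T$, the second term of $\Theta$ is at most $T\zeta L\sigma=16\sigma^2/L^2$. Lemma 2 then gives $\sum_{i\le n}\|E^i\|^2\le2L\sigma^2$. By induction, this bound and (23) hold throughout the epoch.

Some iterate of the epoch therefore satisfies $\|E^i\|^2\le2L\sigma^2/T=\sigma^2/(8L)$. Applying Lemma 2 from that iterate, we find

$$\|E^T\|^2\le\sigma^2/8+16\sigma^2/L\le\sigma^2/4.$$

The next epoch starts under the same hypotheses with scale $\sigma/2$. The iterates thus converge to $X^*$, and by (23) they stay in $\mathcal U$ if the initial scale is small. □

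## Appendix C: Proof of Theorem 3

We construct the instance for $Q=1$, compute its unstable eigenvalues, extend it to general $Q$, and then count message sequences.

### A. Construction for $Q=1$

Let $\mathcal Z_q$ be as in Proposition 1, and let $P_q$ be the orthogonal projection onto $\mathcal Z_q^\perp$. The space $\mathcal Z_q$ contains the all-ones vector $\mathbf 1$ and the unit vector $\mathbf e_q$. Define

$$J_q\triangleq P_{q+1}(I_K-\mathbf e_q\mathbf e_q^T).$$

The second factor maps $\mathcal Z_q\cap\mathbf 1^\perp$ onto $\mathcal Z_q\cap\mathbf e_q^\perp$. The latter space and $\mathbf 1$ span $\mathcal Z_q$, and $P_{q+1}\mathbf 1=0$. Hence $J_q(\mathcal Z_q\cap\mathbf 1^\perp)=P_{q+1}\mathcal Z_q$, which has dimension $r_q$ by (15).

We can therefore choose a subspace $\mathcal A_q\subseteq\mathcal Z_q\cap\mathbf 1^\perp$ of dimension $r_q'$ on which $J_q$ is injective. Put $\mathcal B_q=J_q\mathcal A_q\subseteq\mathcal Z_{q+1}^\perp$, and write $J_q^{-1}:\mathcal B_q\to\mathcal A_q$ for the inverse.

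A filter is a vector $\mathbf x=(\mathbf g,\alpha_1,\dots,\alpha_K,\beta_1,\dots,\beta_K)$ with $\mathbf g\in\mathbb R^K$, $\alpha_q\in\mathcal A_q$ and $\beta_q\in\mathcal B_q$, expressed in orthonormal bases. Node $q$ owns $g_q$, $\alpha_q$ and $\beta_{q-1}$, which makes $1+r_q'+r_{q-1}'$ coordinates.

Let $\bar{\mathbf g}$ be the projection of $\mathbf g$ onto $\mathbf 1^\perp$, and let $\mathbf u=\sum_k(\alpha_k+\beta_k)\in\mathbf 1^\perp$. For $0<\varepsilon\le1$, define a symmetric matrix $H$ by

$$\mathbf x^TH\mathbf x=\|\bar{\mathbf g}-\mathbf u\|^2+\sum_q\Big(\|\beta_q-\varepsilon J_q\alpha_q\|^2+\|\varepsilon J_q\alpha_q\|^2\Big).\tag{24}$$

If $\mathbf x^TH\mathbf x\le1$, then $\|\alpha_q\|\le C/\varepsilon$, $\|\beta_q\|\le2$ and $\|\bar{\mathbf g}\|\le C/\varepsilon$. The kernel of $H$ is thus spanned by $\mathbf x^*=(\mathbf 1/\sqrt K,0,0)$, and its other eigenvalues lie in $[\varepsilon^2/C,C]$. We take $R_{\mathbf{vv}}=I$ and $R_{\mathbf{yy}}=cI-H$, with $c$ large enough for positive definiteness. The solution is $\mathbf x^*$, and $\|\mathbf x\|_W^2$ is proportional to (24).

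### B. The Unstable Eigenvalues

By Lemma 1, the linearization of iteration $q$ with all $D_k=1$ replaces the coordinates of node $q$ by those of $S_q\mathbf x$ and leaves the others unchanged. Let $\Phi_\varepsilon$ be the product of these maps over a round.

**Lemma 3.** *As $\varepsilon\to0$, exactly $r'$ eigenvalues of $\varepsilon\Phi_\varepsilon$ tend to $-1/4$, and the others tend to zero.*

*Proof.* To compute $S_q\mathbf x$, we minimize (24) over $\alpha_q$, $\beta_{q-1}$ and $\mathbf g'\in(\mathbf g+\mathcal Z_q)\cap\mathbf 1^\perp$. For a given $\mathbf u$, the optimal $\mathbf g'$ satisfies $\mathbf g'-\mathbf u=P_q(\mathbf g-\mathbf u)$. The $q$-th entry of this vector is zero. Its norm does not depend on $\alpha_q$, since $\alpha_q\in\mathcal Z_q$.

The minimizations over $\alpha_q$ and $\beta_{q-1}$ therefore separate. Since $\mathcal B_{q-1}\subseteq\mathcal Z_q^\perp$, iteration $q$ consists of the successive assignments

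$$\beta_{q-1}\leftarrow\tfrac12P_{\mathcal B_{q-1}}\Big(\mathbf g-\sum_k\alpha_k-\sum_{k\ne q-1}\beta_k\Big)+\tfrac\varepsilon2J_{q-1}\alpha_{q-1},\tag{25}$$

$$\alpha_q\leftarrow\frac1{2\varepsilon}J_q^{-1}\beta_q,\qquad g_q\leftarrow\mathbf e_q^T\sum_k(\alpha_k+\beta_k),\tag{26}$$

where $P_{\mathcal B}$ is the orthogonal projection onto $\mathcal B$. We may perform (25) first because its right side does not depend on $\alpha_q$ or $g_q$.

Let $A_q$ be the map that performs (26) for node $q$ and then (25) for node $q+1$. The product $A_K\cdots A_1$ is a cyclic rearrangement of the factors of $\Phi_\varepsilon$, so it has the same eigenvalues.

Let $p_q$ be the map $\mathbf x\mapsto\beta_q$. Substituting (26) in (25) shows that

$$A_q=B_q+\varepsilon^{-1}U_qp_q,$$

where $B_q$ and $U_q$ do not depend on $\varepsilon$. With $\alpha=J_q^{-1}\beta_q$, the coefficient of $\varepsilon^{-1}$ in the new $\beta_q$ is

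$$\tfrac14P_{\mathcal B_q}(\mathbf e_q\mathbf e_q^T\alpha-\alpha)=-\tfrac14P_{\mathcal B_q}J_q\alpha=-\tfrac14\beta_q.$$

Hence $p_qU_q=-\frac14I$. For $k\ne q$, the map $A_q$ does not change $\beta_k$, so $p_kA_q=p_kB_q=p_k$ and $p_kU_q=0$. Telescoping gives

$$\begin{aligned}A_K\cdots A_1-B_K\cdots B_1&=\sum_qB_K\cdots B_{q+1}(A_q-B_q)A_{q-1}\cdots A_1\\&=\varepsilon^{-1}\sum_q\widetilde U_qp_q,\end{aligned}\tag{27}$$

where $\widetilde U_q=B_K\cdots B_{q+1}U_q$. Thus $\varepsilon A_K\cdots A_1$ tends to $\sum_q\widetilde U_qp_q$. The nonzero eigenvalues of this limit are those of the $r'\times r'$ block matrix $[p_k\widetilde U_q]_{k,q}$. For $k\le q$ we have $p_k\widetilde U_q=p_kU_q$, so this matrix is block lower triangular with diagonal blocks $-\frac14I$. The claim follows from the continuity of eigenvalues. □

Put $\lambda=1/(5\varepsilon)$. For $\varepsilon\le1/C$, the matrix $\Phi_\varepsilon$ has exactly $r'$ eigenvalues of modulus greater than $\lambda$, all others have modulus less than $\lambda$, and $\lambda>1$.

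### C. General $Q$

Give each node $Q$ copies of its coordinates, which is possible by (12), and pad it to $M_k$ sensors. For a small $\mu>0$, take

$$R_{\mathbf{vv}}=I_M,\qquad R_{\mathbf{yy}}=cI_M-\Big[\big(H\otimes I_Q+\mu I\otimes\operatorname{diag}(1,\dots,Q)\big)\oplus I\Big],\tag{28}$$

where the last identity acts on the padding and $c$ is again large. The $Q$ smallest eigenvalues of the bracket are $\mu,2\mu,\dots,Q\mu$, and they are separated from the others by at least $\varepsilon^2/C$. The solution is $X^*=\mathbf x^*\otimes I_Q$, padded with zeros, so $X_k^{*T}X_k^*=I_Q/K$.

Set $\varepsilon=C_0/\sqrt\kappa$, with $C_0$ large and depending only on $K$ and $Q$. Then (28) satisfies (3) with strict inequalities, so a neighborhood of this pair lies in $\mathcal P(\kappa)$.

Outside the padding, an error $E$ consists of $Q^2$ vectors $\mathbf x_{js}$, one for each copy $j$ and column $s$. The conditions $E=\Pi E$ and $E\in\mathcal V_q$ apply to each $\mathbf x_{js}$ separately, and are those of the case $Q=1$. For $E=\Pi E$, the form $\|E\|_W^2$ is proportional to

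$$\sum_{j,s}\mathbf x_{js}^T\big(H+\mu(j-s)I\big)\mathbf x_{js},$$

plus a positive diagonal form in the padding. Each node sets its own padding error to zero.

Let $\Phi$ be the Jacobian in $X$ of a round with all $D_k=I_Q$. As $\mu\to0$, it tends to the direct sum of $Q^2$ copies of $\Phi_\varepsilon$ and a zero block. We fix $\mu$ so that $\Phi$ has exactly $n_u=r'Q^2$ eigenvalues of modulus greater than $\lambda$, and none of modulus $\lambda$.

### D. Counting Message Sequences

We use the volume argument of [8], in a form that allows arbitrary encoders.

Split $\mathbb R^{M\times Q}=\mathcal X_u\oplus\mathcal X_s$ into the invariant subspaces of $\Phi$ for moduli above and below $\lambda$. There are norms $|\cdot|$ on these spaces, and a $\delta\in(0,\lambda)$, such that $|\Phi v|\ge(\lambda+\delta)|v|$ on $\mathcal X_u$ and $|\Phi v|\le(\lambda-\delta)|v|$ on $\mathcal X_s$.

The state of the algorithm is $(X,\rho)$. For the pair (28), the local solution does not depend on $\rho$. By (8), the Jacobian of a round on the full state is then $\Phi\oplus0$. We measure a difference $v=(v_u,v_s,v_\rho)$ of two states by

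$$|v|=\max(|v_u|,|v_s|,\omega|v_\rho|).$$

The weight $\omega>0$ is chosen so that $\omega|\varrho(X)-\varrho(X')|\le|X-X'|$ whenever $X$ and $X'$ are near $X^*$, $X-X'\in\mathcal X_u$, and the pair is near (28).

By Lemma 1, the Jacobian of a round with prescribed matrices $D_k^i$ is within $\delta$ of $\Phi\oplus0$ in the induced norm, provided that three conditions hold: the state lies in a small convex neighborhood of $(X^*,\rho^*)$, the $D_k^i$ are close to $I_Q$, and the pair is close to (28).

Take a sufficiently small closed ball $\mathcal U$ around $X^*$, and then a sufficiently small open set of pairs around (28), whose solutions lie in the interior of $\mathcal U$. The three conditions then hold along every trajectory in $\mathcal U$:

- The equation $X_k^{i+1}=X_k^iD_k^i$ forces $D_k^i$ to be close to $I_Q$, because $X_k^*$ has rank $Q$.
- The value $\rho^0$ is close to $\rho^*$, and so is $\rho^{i+1}$ whenever $X^i\in\mathcal U$. Indeed, all values of $\varrho$ lie in a fixed compact interval, and for (28) we have $Y=X^*$ at $X=X^*$, with simple leading Ritz values, for every $\rho$ in that interval.

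Fix one of these pairs and a message sequence for $t$ rounds. The sequence prescribes all $D_k^i$. Let $\mathcal F$ be the closed set of $X^0$ whose iterates, with these matrices, lie in $\mathcal U$ for $t$ rounds.

Take two points of $\mathcal F$ that differ by an element of $\mathcal X_u$. Their initial state difference satisfies $|v|=|v_u|$. Whenever this equality holds, the mean value inequality shows that the difference $v'$ one round later has $|v_u'|\ge\lambda|v|$, while its other two components contribute at most $\lambda|v|$. Hence $|v'|=|v_u'|\ge\lambda|v|$.

After $t$ rounds the difference is still bounded, so the two initial points are at distance $\mathcal O(\lambda^{-t})$. Every slice of $\mathcal F$ parallel to $\mathcal X_u$ thus has $n_u$-dimensional volume $\mathcal O(\lambda^{-n_ut})$. By Fubini's theorem, $\mathcal F$ has measure $\mathcal O(\lambda^{-n_ut})$, uniformly in the message sequence.

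The initializations whose iterates never leave $\mathcal U$ are covered by $n_t$ such sets for every $t$. They form a null set if

$$b<n_u\log_2\lambda=r'\big(\tfrac12Q^2\log_2\kappa-Q^2\log_2(5C_0)\big),$$

which proves Theorem 3. □

To obtain Remark 1, fix a round $t_0$, and condition on the past and on all perturbations after the one that precedes this round. These later perturbations are translations and do not affect differences of states. If the preceding iterates lie in $\mathcal U$, then $\rho$ is fixed and close to $\rho^*$. The argument above shows that the values of $X$ at the start of round $t_0$ from which the trajectory can stay in $\mathcal U$ form a null set. The perturbed $X$ has a density, so it lies in this set with probability zero. A union over $t_0$ gives the claim.

## Appendix D: Proof of Proposition 2

We have $R_{\mathbf{yy}}=30I_3-H$, where

$$\mathbf x^TH\mathbf x=(a+3c)^2+c^2,\qquad a=x_1-x_2,\quad c=x_3-x_2.$$

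The local solution $Y$ of node 1 depends, up to sign, only on $\tau=x_3/x_2$. Put $\psi(\tau)=\sqrt3|Y_1|$. Similarly, the local solution of node 3 depends only on $\tau=x_1/x_2$, and we put $\varphi(\tau)=\sqrt3|Y_3|$. Then $\psi(1)=\varphi(1)=1$.

We compute the derivatives with Lemma 1. The map $S_1$ keeps $c$, minimizes the form by taking $a=-3c$, and makes the entries sum to zero. Its first entry is $-7c/3$. The map $S_3$ keeps $a$ and takes $c=-3a/10$, and its third entry is $-8a/15$. Hence $\psi'(1)=-7/3$ and $\varphi'(1)=-8/15$.

Both functions are finite-to-one. Indeed, an entry $u$ of a unit eigenvector of a symmetric $2\times2$ matrix $A$ with distinct eigenvalues satisfies

$$(2u^2-1)^2=\frac{(A_{11}-A_{22})^2}{(A_{11}-A_{22})^2+4A_{12}^2}.$$

For the local problems of nodes 1 and 3, written in their natural orthonormal bases, the right side is a rational function of $\tau$. It is not constant, because $u^2=1/3$ and $u'\ne0$ at $\tau=1$. It therefore takes each value finitely often. In particular, a double eigenvalue or an eigenvector with a zero entry occurs for only finitely many $\tau$. We call these values degenerate.

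If $x_1x_3\ne0$, the local subspace of node 2 is $\mathbb R^3$. TI-DTRO therefore gives $X^2=\pm X^*$ for almost every $X^0$.

Under the sign-only rule, the update of node 2 in round $j$ gives $|x_2|=1/\sqrt3$ and makes all three signs equal. Put $\tau_j=x_1/x_2=\sqrt3|x_1|$ at that moment. The updates of nodes 3 and 1 leave $|x_2|$ unchanged, so

$$\tau_1=\psi(x_3^0/x_2^0),\qquad\tau_{j+1}=\psi\big(\pm\varphi(\tau_j)\big),$$

with a plus sign when $\tau_j$ is near 1. The derivative of this map at 1 is $\frac73\cdot\frac8{15}=\frac{56}{45}>1$. Hence $\tau_j\to1$ only if $\tau_j=1$ for some $j$.

Since $\psi$ and $\varphi$ are finite-to-one, only countably many ratios $x_3^0/x_2^0$ lead to $\tau_j=1$ or to a degenerate value. For all other ratios, $\tau_j$ does not tend to 1, so the iterates do not converge to the set $\{X^*,-X^*\}$. □

## References

[1] C. A. Musluoglu and A. Bertrand, "Distributed adaptive trace ratio optimization in wireless sensor networks," *IEEE Transactions on Signal Processing*, vol. 69, 2021.

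[2] H. Wang, S. Yan, D. Xu, X. Tang, and T. Huang, "Trace ratio vs. ratio trace for dimensionality reduction," in *IEEE Conference on Computer Vision and Pattern Recognition*, 2007.

[3] T. T. Ngo, M. Bellalij, and Y. Saad, "The trace ratio optimization problem," *SIAM Review*, vol. 54, no. 3, 2012.

[4] C. A. Musluoglu and A. Bertrand, "A unified algorithmic framework for distributed adaptive signal and feature fusion problems, Part I: Algorithm derivation," *IEEE Transactions on Signal Processing*, vol. 71, 2023, arXiv:2208.08867.

[5] C. A. Musluoglu, C. Hovine, and A. Bertrand, "A unified algorithmic framework for distributed adaptive signal and feature fusion problems, Part II: Convergence properties," *IEEE Transactions on Signal Processing*, vol. 71, 2023, arXiv:2208.09088.

[6] C. Hovine and A. Bertrand, "Distributed adaptive spatial filtering with inexact local solvers," arXiv:2405.03277, 2024.

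[7] P. Didier *et al.*, "Fast-converging distributed signal estimation in topology-unconstrained wireless acoustic sensor networks," arXiv:2506.02797, 2025.

[8] G. N. Nair, R. J. Evans, I. M. Y. Mareels, and W. Moran, "Topological feedback entropy and nonlinear stabilization," *IEEE Transactions on Automatic Control*, vol. 49, no. 9, 2004.

[9] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Transactions on Automatic Control*, vol. 49, no. 7, 2004.

[10] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Transactions on Automatic Control*, vol. 45, no. 7, 2000.

[11] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," *IEEE Transactions on Signal Processing*, vol. 68, 2020.

[12] J. Xu, "Iterative methods by space decomposition and subspace correction," *SIAM Review*, vol. 34, no. 4, 1992.

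[13] A. Bertrand and M. Moonen, "Distributed adaptive estimation of node-specific signals in wireless sensor networks with a tree topology," *IEEE Transactions on Signal Processing*, vol. 59, no. 5, 2011.
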